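# Survivorship Bias in Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Zhao, Li and Wang (2025) study multi-player bandits in which players join and leave at arbitrary times. Their regret bound is proportional to the total number $M$ of players, and they ask whether sharing observations through collisions can remove this factor. We answer the question for a population of constant size whose members are replaced one at a time. If departure times are fixed in advance, the minimax regret is $\tilde\Theta(\sqrt T+M)$. If departures may depend on past rewards, inherited statistics suffer from survivorship bias, and no algorithm can avoid paying for it. When departures are at least $w$ steps apart, with $w$ at least logarithmic, the minimax regret is

$$\tilde\Theta\Big(\sqrt T+M+\min\big\{(MT)^{2/5},\;T^{2/3}w^{-2/9}\big\}\Big).$$

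For reward gap $\Delta$ and $Mw\le\Delta^{-2}$, the new term is $(M/\Delta)^{2/3}$. The lower bound lets unlucky players leave so that the survivors' data look the same in two different instances. The matching algorithm sends one-collision reports at unpredictable times. It needs no global clock and knows neither $M$ nor $\Delta$.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms with unknown mean rewards. In the multi-player version, which models radios competing for channels, several learners choose at once, and those who choose the same arm collide and earn nothing.

Collisions can also carry messages. When all players start together and stay, they can pool their observations in this way and match a central controller (Boursier and Perchet, 2019; Wang et al., 2020).

Fan et al. (2025) let players join and leave at arbitrary times, without a global clock. With $M$ players in total and at most $m$ at once, the leading terms of their regret bound for the algorithm ACE are

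$$\frac{mKM\log T}{\Delta^2}+m^{3/2}M\sqrt{T\log T}.$$

The second term pays for noticing that the population has shrunk. The first contains $M$ because each player learns from scratch. The authors list this as a limitation and suggest communication through collisions as a remedy.

If everyone can be replaced at once, nothing can be passed on. We therefore consider the case most favorable to the remedy. Each leaver is replaced immediately, and there is time to brief the newcomer before anyone else leaves. Even then there is an obstacle. Users often leave *because* of the service they receive, so the observations that get passed on need not be a fair sample. Related work is discussed in Appendix A.

### 1.1 Our Contribution

Departures that react to rewards create two difficulties.

1. A leaver takes her unreported rewards with her. Selective departures can therefore bias the shared estimates, although every player is honest.
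2. Frequent reports limit this bias, but each costs a collision. A report whose time is known can also be preempted by a departure.

We determine the resulting cost, up to factors polynomial in $K$ and $\log T$.

- **Lower bound (Theorem 1).** For $Mw\le\Delta^{-2}$, every algorithm has regret $\tilde\Omega(\min\{T\Delta,(M/\Delta)^{2/3}\})$. This covers all ways of communicating, including timing and silence, and holds even with a global clock.
- **Algorithm (Theorem 2).** *Sampling with Unpredictable REports* (SURE) has regret $\tilde O(M+1/\Delta+(M/\Delta)^{2/3})$. With fixed departure times, a variant removes the last term.
- **Minimax rates (Corollary 3).** The bounds match jointly in $T$, $M$ and $w$.

For example, take $M=\sqrt T$ and $w=T^{1/4}$. The optimal regret is $\tilde\Theta(T^{1/2})$ with fixed departure times and $\tilde\Theta(T^{3/5})$ with reactive ones. The bound for ACE exceeds $T$ here.

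## 2 Preliminaries

We use the feedback model of Fan et al. At each step $t\le T$, every active player pulls an arm in $[K]$ and observes whether she collided. If she is alone on arm $k$, she receives an independent reward in $[0,1]$ with mean $\mu_k$. Otherwise she receives zero. She acts on her own history and private coins, and has no warning of her departure.

Let $\mu_{(1)}>\dots>\mu_{(K)}$ be the sorted means, and let $\Delta=\mu_{(m)}-\mu_{(m+1)}$. This is at least the gap used by Fan et al.

At step 1, $m$ players start. After any step one player may leave, and a newcomer with an empty history starts at the next step. There are at most $M$ departures, so at most $M+m$ players. The departure times satisfy $t_1\ge w$ and $t_{i+1}-t_i\ge w$.

A schedule is **fixed** if it is chosen before the game. It is **reactive** if each decision may depend on the instance, on the past, and on fresh randomness. It never sees future rewards or coins. The notation of Fan et al. corresponds to fixed schedules. In both cases exactly $m$ players are always active, so their regret becomes

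$$R(T)=T\sum_{k\le m}\mu_{(k)}-\mathbb E[\text{total reward}].$$

The *cost* of a step is $\sum_{k\le m}\mu_{(k)}$ minus the sum of the means of the arms pulled without collision. Costs are nonnegative, and $R(T)$ is their expected sum.

Put $\ell=\lceil4\ln T\rceil$. We write $C$ for absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $K$ and $\ell$.

**Assumption 1.** $2\le m\le K/2$, $M\ge1$, and $C_0K^3\ell\le w<T/M$, where $C_0$ is a large absolute constant.

Our bounds are expressed through

$$M_\epsilon=\min\Big\{M,\frac1{w\epsilon^2}\Big\},\qquad \Phi(\epsilon)=\frac1\epsilon+\Big(\frac{M_\epsilon}{\epsilon}\Big)^{2/3}.$$

## 3 Algorithm

SURE takes $K,m,T,w$ as input. It runs an elimination scheme and suspends it whenever a newcomer appears.

### 3.1 Notations

Each player holds a *seat* $i\in[m]$, and a newcomer inherits the vacant seat. Seat 1 does all the sampling. She converts each reward into a Bernoulli *sample* with the same mean.

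Outside recovery, time is divided into *frames* of $K+1$ steps.

- In the first $K$ steps, called *listening steps*, the seats stay on distinct *home arms*.
- In the last step, a designated seat may *signal* another by pulling that seat's home arm. All others stay home.

Seat 1 *broadcasts* an $O(\ell)$-bit integer by sending it to each seat in turn, one bit per frame.

### 3.2 Exploration Phase

The players keep an accepted set $A$ and an undecided set $U$, initially $\emptyset$ and $[K]$. Write $j=m-|A|$. All estimates $\hat\mu_k$ start at $1/2$.

There are rounds with accuracies $\epsilon=1/2,1/4,\dots$. In each round, Algorithm 1 updates $\hat\mu_k$ for every $k\in U$. During that call, seat 1 has home arm $k$. The other seats take the arms of $A$ and the first $j-1$ arms of $U\setminus\{k\}$.

At the end of the round, sort the estimates in $U$ as $\hat\mu_{(1)}\ge\hat\mu_{(2)}\ge\cdots$. Accept $k$ if $\hat\mu_k>\hat\mu_{(j+1)}+2\epsilon$, and reject it if $\hat\mu_k<\hat\mu_{(j)}-2\epsilon$. Once $A$ or $A\cup U$ has exactly $m$ arms, these become the home arms for good.

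> **Algorithm 1: Estimate$(k,\epsilon,z)$**, where $z$ is the previous estimate of $\mu_k$.
>
> For $g=1,2,4,\dots$, make the following *attempt*.
>
> 1. Set $Y=0$, $H=(g/\epsilon)^{1/3}$, $h=3H\epsilon$, and
> $$s=\lceil \ell/(H\epsilon)^2\rceil,\quad N=\lceil720\,\ell H^2\rceil,\quad n=N+\lceil12gH\rceil,\quad p=N/n.$$
> 2. Run $n$ *blocks* of $s+2$ frames. In each block:
>    - Seat 1 takes one sample in each of the first $s$ frames. From their mean $\bar X$ she computes $u=(\bar X-z)/h$, clipped to $[-1,1]$.
>    - In frame $s+1$ she signals seat 2 with probability $p\max\{u,0\}$. If she does, both add 1 to $Y$.
>    - In frame $s+2$ she signals seat 2 with probability $p\max\{-u,0\}$. If she does, both subtract 1 from $Y$.
> 3. Seat 1 broadcasts $Y$.
> 4. If at most $g$ players left during this attempt, return $z+hY/N$.

Returned values are rounded to the nearest multiple of $\epsilon/4$ in $[0,1]$.

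**Remark 1.** The coin for a signal is tossed in the step in which it is sent, and that one collision is the entire report. Before this step, the schedule cannot know that the block will be reported. After it, two players know the report, and only one of them can leave before the next briefing.

### 3.3 Recovery Phase

Suppose a player leaves after step $t_0$.

1. **Alarm.** The newcomer pulls $1,\dots,K,1,\dots,K$, and then stays on arm $m+1$ for $2K$ steps. An incumbent in seat $i$ who collides in a listening step moves to arm $i$. She ignores the next $2K$ steps and then waits for a collision.
2. **Roll call.** The newcomer pulls arms $1,\dots,m$ in order. The arm without a collision is her seat. Each incumbent deduces $t_0$ on her own clock.
3. **Briefing.** Each incumbent restores her state to the end of step $t_0$. With seat $i$ resting on arm $i$, each seat sends its state to each other seat, one bit per step. The newcomer sends a blank and adopts the common state and the tally $Y$.
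4. **Protected samples.** If a call to Algorithm 1 is running, the seats return home. Seat 1 takes $\lfloor w/2\rfloor$ samples, one per step, and sends their sum to everyone as in the briefing. She stops early if the call has accumulated $n_0=\lceil\ell/\epsilon^2\rceil$ such samples. In that case the call ends and returns their rounded mean.

Frames then resume. A block in progress at $t_0$ is *cut*: its remaining frames are skipped, and any signal delivered by step $t_0$ stands. An interrupted broadcast is repeated.

The first $m$ players also begin as newcomers. They collide on arm $m+1$, which never happens to a later newcomer. They then choose seats by musical chairs (Rosenski et al., 2016) for $\lceil em\ell\rceil$ steps. That is, each pulls uniformly random arms in $[m]$ until she avoids a collision, and keeps that arm.

## 4 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, for every algorithm and every $\Delta\in(0,1/10]$, there are an instance with gap $\Delta$ and a reactive schedule such that*

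$$R(T)\ge c_K\left(M+\min\left\{T\Delta,\ \frac1\Delta+\frac{(M_\Delta/\Delta)^{2/3}}{\ell^{4/3}}\right\}\right),$$

*where $1/c_K$ is polynomial in $K$. This holds even if players know the global time and their seats. Without the term containing $M_\Delta$, it holds for a fixed schedule.*

**Theorem 2.** *Under Assumption 1, for every instance and every reactive schedule, SURE satisfies*

$$R(T)\le CK^4\Big(M\ell+\ell^3\min\Big\{\Phi(\Delta),\ \inf_{0<\epsilon\le1}\big(\Phi(\epsilon)+\epsilon T\big)\Big\}\Big).$$

*For fixed schedules, a variant satisfies the same bound with $\Phi(x)$ replaced by $1/x$.*

The complete proofs are in Appendices B and C.

*Proof sketch.* Suppose the players aim at regret $N$. They can afford about $N$ collisions and about $N/\Delta$ steps of indecision.

For Theorem 1, each player reviews her last $s$ steps at regular intervals. Their likelihood ratio between the relevant instances is $1\pm\tilde O(\Delta\sqrt s)$. By leaving with probability of this order, she can make the law of surviving data exactly the same in both instances. Information then escapes mainly through costly steps, each leaking $\tilde O(s\Delta^2)$ in relative entropy. So $s\approx1/(N\Delta^2)$ hides the instance. The number of departures needed is about

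$$\frac{N}{\Delta s}\cdot\Delta\sqrt s\approx N^{3/2}\Delta,$$

which equals $M$ at $N=(M/\Delta)^{2/3}$.

For Theorem 2, a departure erases at most one block, whose sum deviates by $\tilde O(\sqrt s)$. Over $N/\Delta$ samples, $M$ departures cause bias $\tilde O(M\sqrt s\,\Delta/N)$. Reporting only $N$ random blocks adds noise $\tilde O(1/\sqrt{Ns})$. The same $s$ and $N$ make both errors of order $\Delta$. Finally, $\tilde O(1/(w\Delta^2))$ departures supply enough protected samples to finish, which explains $M_\Delta$. ∎

**Corollary 3.** *Under Assumption 1, the minimax regret is $\tilde\Theta(\sqrt T+M)$ for fixed schedules. For reactive schedules it is*

$$\tilde\Theta\Big(\sqrt T+M+\min\big\{(MT)^{2/5},\;T^{2/3}w^{-2/9}\big\}\Big).$$

*Proof.* The equation $(M_\epsilon/\epsilon)^{2/3}=T\epsilon$ has the solution

$$\epsilon_*=\min\{M^{2/5}T^{-3/5},\ T^{-1/3}w^{-2/9}\}\le1/10.$$

Apply Theorem 1 with $\Delta=\epsilon_*$ and with $\Delta=T^{-1/2}$. Apply Theorem 2 with $\epsilon=\max\{\epsilon_*,T^{-1/2}\}$. For fixed schedules, use only $T^{-1/2}$. ∎

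## 5 Limitations and Future Work

Our bounds do not match in their powers of $K$ and $\log T$, and we have not optimized SURE for practical use.

The upper bound assumes a population of constant size. This isolates the cost of sharing from the cost of detecting vacancies, so SURE does not replace ACE on general schedules.

The schedule in Theorem 1 depends on the instance and on the algorithm. If users leave according to a known rule, the bias may be correctable at lower cost. In the other direction, our analysis of SURE does not cover schedules that can see a pull and cancel it before it happens.

## Appendix A. Related Work

Boursier and Perchet (2024) survey multi-player bandits. Before Fan et al. (2025), departures were handled by restarts (Rosenski et al., 2016) and by moving toward better arms (Hanawal and Darak, 2018). Tibrewal et al. (2019) let newcomers announce themselves through collisions, with population changes confined to exploitation phases. Richard et al. (2024) and Arroues-Paykin et al. (2026) study players who are active at random.

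Xu (2026) proves lower bounds for open systems with free communication, where the difficulty comes from newcomers having different rewards. Ben-Porat et al. (2022) study users who quit after bad rewards, but their learner observes that feedback. We know of no earlier regret bound that quantifies survivorship bias in statistics shared through collisions.

Several ingredients come from elsewhere.

- Qiao and Valiant (2018) show that corrupting an $\eta$ fraction of batches of size $s$ causes error of order $\eta/\sqrt s$. Our reviews exploit the same scale, using rejection sampling. Here there are no given batches, and the algorithm decides when to disclose its data.
- Biasing a protocol through adaptive crashes is a classical technique (Bar-Joseph and Ben-Or, 1998). Goldwasser et al. (2015) distinguish adversaries who act before and after seeing a message.
- Random subsampling protects against an adaptive adversary in Lykouris et al. (2018) and Ben-Eliezer and Yogev (2020).
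- SURE also uses collision coding (Boursier and Perchet, 2019), a single explorer (Wang et al., 2020), and successive accepts and rejects (Bubeck et al., 2013).

## Appendix B. Proof of Theorem 1

We may assume that each player draws her arm from a distribution determined by her own history, her seat and the time. Persistent private randomness can be absorbed into these distributions, because her history includes her own pulls.

### B.1 The instances

Each arm $k<m$ pays the constant $1-(k-1)/(10m)\ge0.9$. Each arm $k\ge m+2$ pays the constant $(K-k)/(10K)\le0.1$. The *close arms* $m$ and $m+1$ are Bernoulli.

For $a\in\{m,m+1\}$, instance $\nu_a$ gives arm $a$ mean $1/2-\Delta$ and the other close arm mean $1/2$. The reference instance $\nu_0$ gives both mean $1/2$.

The *role* of a pull is its arm if that arm is below $m$. It is $m$ for a close arm, and $0$ otherwise. A step is *regular* if the seats' roles form a permutation of $[m]$. Regular steps have no collisions.

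In $\nu_a$, a regular step that uses arm $a$ costs $\Delta$. An irregular step misses some role in $[m]$, so it costs at least $0.4$.

**Lemma 4.** *Some instance with gap $\Delta$ and some fixed schedule give $R(T)\ge0.4M/K$. Another such pair gives $R(T)\ge\frac14\min\{T\Delta,1/(24\Delta)\}$.*

*Proof.* Replace seat 1 after steps $w,2w,\dots,Mw$. The law of a newcomer's first pull does not depend on the instance. Some arm receives at least $M/K$ of these pulls in expectation. Since $K\ge m+2$, we can relabel $\nu_m$ so that this arm has role 0. This proves the first claim.

Now let nobody leave. Let $E_a$ be the event that step $t$ is irregular or uses arm $a$. At least one of $E_m,E_{m+1}$ always occurs. The relative entropy from $\nu_0$ to $\nu_a$ of the rewards before step $t$ is at most $3(t-1)\Delta^2$. For $t-1\le1/(24\Delta^2)$, Pinsker's inequality gives

$$\Pr\nolimits_{\nu_m}[E_m]+\Pr\nolimits_{\nu_{m+1}}[E_{m+1}]\ge1/2.$$

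The event $E_a$ costs at least $\Delta$ in $\nu_a$. Sum over $t$ and take the worse instance. ∎

Let $\beta=1/(200m^2)$, and let $\kappa$ be a sufficiently small inverse polynomial in $m$. Set

$$N=\Big\lfloor\kappa\min\big\{T\Delta,\ (M_\Delta/\Delta)^{2/3}\ell^{-4/3}\big\}\Big\rfloor.$$

If $N<1/\Delta$, Lemma 4 already implies the theorem. So assume $N\ge1/\Delta$. It suffices to force regret $\Omega(N)$. Define

$$T_0=\Big\lceil \frac N\Delta\Big\rceil,\qquad \delta=\frac{\beta}{\sqrt N},\qquad s=\Big\lfloor\frac{\delta^2}{200\Delta^2\ell}\Big\rfloor,\qquad d=N^{3/2}\Delta\ell.$$

Then $T_0\le T$ and $1\le d\le\kappa^{3/2}M_\Delta/\ell$. Also $(d/N)^3=d\Delta^2\ell^2$ and $\ell\le w$. Hence

$$d\le\kappa^{3/2}M,\qquad d\,w\Delta^2\ell\le\kappa^{3/2},\qquad d/N\le\sqrt\kappa.\tag{1}$$

In particular, $N\Delta^2\ell\le(d/N)^2\le\kappa$. Together with $N\Delta\ge1$, this gives, for small $\kappa$,

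$$m\le s\le\beta^2T_0,\qquad \delta^2/s\le400\Delta^2\ell.\tag{2}$$

### B.2 The departure rule

Seat $i$ has a *review* after each step $t\equiv i\pmod s$. Since $s\ge m$, no two reviews coincide. Departures happen only at reviews. A review is *waived*, and the player stays, if fewer than $w$ steps have passed since time 0 or since the last departure.

A seat's reviews divide its pulls and observations into *blocks* of at most $s$ steps. Its current block is *open*. For the analysis we keep a *record* $\mathcal R$, which receives:

- after each step, the vector of roles, and also the vector of arms if the step is irregular;
- after each review, whether the player stayed, and her entire block if she did.

The record determines all collision indicators. The record and a seat's open block determine its occupant's history.

Let $P_0$ be the law of the game on $\nu_0$ when, at each unwaived review, the player stays independently with probability $e^{-2\delta}$.

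Fix $a\in\{m,m+1\}$. Within each block, keep a sum $S$ starting at zero. A collision-free pull of arm $a$ adds $\ln(1+2\Delta)$ for reward 0 and $\ln(1-2\Delta)$ for reward 1. Once $|S|\ge\delta/2$, the sum *freezes* for the rest of the block.

Write $\Lambda(x)=e^S$ for a block $x$. The increments lie in $[-3\Delta,2\Delta]$, and $s\ge1$ implies $3\Delta\le\delta/2$. Therefore

$$e^{-\delta}\le\Lambda(x)\le e^\delta.\tag{3}$$

For the open block $x_i$ of seat $i$, put $\bar\Lambda_i=\mathbb E_0[\Lambda(x_i)\mid\mathcal R]$. **At an unwaived review on $\nu_a$, the player stays with probability**

$$e^{-2\delta}\,\bar\Lambda_i/\Lambda(x_i).\tag{4}$$

By (3), this is at most 1. Zero rewards increase $\Lambda$, so unlucky players are more likely to leave. The actual schedule stops removing players after $M$ departures or after step $T_0$. It is thus a valid reactive schedule.

We analyze an idealized law $P_a$ on the first $T_0$ steps, which differs from the actual game in two ways. The number of departures is not capped. Also, after a freeze, that player's rewards from arm $a$ have mean $1/2$ until her block ends. As a result, $\Lambda(x)$ is exactly the likelihood ratio of the rewards in $x$ between $P_a$ and $P_0$.

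**Lemma 5.** *Just before any step or review, the open blocks are independent given $\mathcal R$ under $P_0$, and*

$$P_a(x_1,\dots,x_m\mid\mathcal R)=\prod_{i\le m}P_0(x_i\mid\mathcal R)\,\frac{\Lambda(x_i)}{\bar\Lambda_i}.$$

*Proof.* Fix the record. A trajectory consistent with it is specified by the open blocks and the last blocks of departed players. Consistency is a separate condition on each block: it must have the recorded roles, the recorded arms at irregular steps, and the collision indicators that the record determines.

The probability of the trajectory is a product of probabilities of pulls, rewards and review outcomes. Each factor depends only on the record and on one block. The conditional law is therefore a product over blocks, under both measures. An open block has no review factor yet, so its factor under $P_a$ is $\Lambda(x_i)$ times its factor under $P_0$. Normalizing gives the formula. ∎

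### B.3 The record carries little information

**Lemma 6.** *Given $\mathcal R$, the relative entropy from $P_0$ to $P_a$ of the next entry is:*

1. *zero at an unwaived review;*
2. *at most $16\delta^2$ at a waived review;*
3. *at most $32m^2(m+1)\delta^2q$ at a step, where $q=P_0(\text{the step is irregular}\mid\mathcal R)$.*

*Proof of 1.* By Lemma 5 and (4),

$$P_a(\text{stay},x_i\mid\mathcal R)=e^{-2\delta}P_0(x_i\mid\mathcal R)=P_0(\text{stay},x_i\mid\mathcal R).$$

The only other possible entry is "left". It has probability $1-e^{-2\delta}$ under both laws.

*Proof of 2.* The entry has likelihood ratio $\Lambda(x_i)/\bar\Lambda_i$, which is within $4\delta$ of 1. Apply Lemma 12.

*Proof of 3.* Given the record and the open blocks, the pulls have the same law under both measures. By Lemma 5 and (3), the entry has likelihood ratio in $[e^{-2m\delta},e^{2m\delta}]$, hence within $4m\delta$ of 1.

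Under $P_0$, the roles are independent given $\mathcal R$. Once the other roles are fixed, at most one role of seat $i$ makes the step regular. So seat $i$ has a role of probability at least $1-q$. The vector of these roles has probability at least $1-mq$.

If $(m+1)q<1$, this probability exceeds $q$. The vector is then regular and forms a single entry. In every case, some entry has probability at least $1-(m+1)q$. Apply Lemma 12 to that entry. ∎

Part 3 accounts for communication by silence. A regular step can be informative only if an irregular step had a chance of occurring.

Let $D$ be the number of departures by step $T_0$. There are at most $2mT_0/s$ reviews. Under either law, each causes a departure with probability at most $2\delta$. By (2) and $T_0\le2N/\Delta$,

$$\mathbb E D\le\frac{4m\delta T_0}{s}\le C_1d,\qquad C_1=\frac{3200m}\beta.\tag{5}$$

Stop the record at the $N$-th irregular step or at the end of step $T_0$, whichever comes first.

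**Lemma 7.** *The laws of the stopped record under $P_0$ and $P_a$ are within total variation distance $0.05$.*

*Proof.* The expected sum of the values $q$ up to the stopping time is the expected number of irregular steps, which is at most $N$. There are at most $(D+1)m(w/s+1)$ waived reviews. By the chain rule, Lemma 6, (1), (2) and (5), the relative entropy is at most

$$32m^2(m+1)\beta^2+32mC_1d\,\delta^2\Big(\frac ws+1\Big)\le0.001+32mC_1\big(400\kappa^{3/2}+\sqrt\kappa\big).$$

This is at most $0.005$ for small $\kappa$. Apply Pinsker's inequality. ∎

**Lemma 8.** *The actual game on $\nu_a$ can be coupled with $P_a$ so that they agree through step $T_0$ with probability at least $0.9$.*

*Proof.* They agree unless $D>M$ or some sum freezes. By (1), (5) and Markov's inequality, $P_a(D>M)\le C_1\kappa^{3/2}\le0.05$.

Each increment of $S$ has conditional mean in $[0,4\Delta^2]$. The total drift in a block is thus at most $4s\Delta^2\le\delta/4$. By Lemma 13(a), a block freezes with probability at most

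$$2\exp\Big(-\frac{\delta^2}{200s\Delta^2}\Big)\le2T^{-4}.$$

There are at most $2T$ blocks, and $4T^{-3}\le0.05$. ∎

### B.4 Conclusion

Let $B_a$ be the event that the stopped record shows either $N$ irregular steps, or at least $T_0/4$ pulls of arm $a$ at regular steps.

At most $(D+m)s$ pulls lie in blocks that are unrecorded at time $T_0$. By (2) and (5), this quantity has $P_0$-expectation at most $5m\beta T_0$. It exceeds $T_0/4$ with probability at most $20m\beta\le0.1$.

Suppose it does not, and that fewer than $N\le T_0/10$ steps are irregular. Then the record shows which close arm was pulled in at least $T_0/2$ regular steps. Hence $P_0(B_m\cup B_{m+1})\ge0.9$.

Choose $a$ with $P_0(B_a)\ge0.45$. By Lemmas 7 and 8, with probability at least $0.3$ the actual game on $\nu_a$ follows a trajectory in $B_a$. Such a trajectory costs at least $\min\{0.4N,\ T_0\Delta/4\}\ge N/4$. Thus $R(T)\ge3N/40$. Taking the largest of this bound and those of Lemma 4 proves Theorem 1. ∎

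## Appendix C. Proof of Theorem 2

**Lemma 9.** *With probability at least $1-1/T$, the first players obtain distinct seats. On this event, each recovery ends within $w$ steps and leaves all seats with the same state, including the correct tally at time $t_0$. Apart from protected sampling, it takes $O(K^3\ell)$ steps.*

*Proof.* In each step of musical chairs, an unseated player finds a seat with probability at least $\frac1m(1-\frac1m)^{m-1}\ge1/(em)$. The failure probability is at most $me^{-\ell}\le1/T$. Initialization ends before step $w$.

We proceed by induction over departures. Up to $t_0$ the seats agree on their home arms, so there are no false alarms.

The next $2K$ steps contain all $K$ listening steps of some frame. An incumbent who has not yet raised the alarm stays on one arm during these steps, even if she has misread a signal. The newcomer visits every arm during them. So every alarm occurs in $[t_0+1,t_0+2K]$.

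Each incumbent therefore ignores collisions through some step in $[t_0+2K+1,t_0+4K]$. No collisions occur in that interval, since the incumbents rest on distinct arms of $[m]$ and the newcomer is on arm $m+1$. The first collision that seat $i$ heeds is at step $t_0+4K+i$. This identifies $t_0$ and synchronizes the briefing.

Every signal delivered by step $t_0$ was counted by both seats 1 and 2, and at least one of them remains. The state consists of the sets $A,U$, the estimates, and a constant number of counters. A completed call lasts at least $\epsilon^{-2}$ steps, so $\epsilon\ge1/(2\sqrt T)$ throughout, and the state fits in $O(K\ell)$ bits. All exchanges take $O(m^2K\ell)$ steps. Adding $\lfloor w/2\rfloor$ protected samples keeps the total below $w$. ∎

**Lemma 10.** *Given distinct initial seats, with probability at least $1-1/T$ every estimate returned at accuracy $\epsilon$ is within $\epsilon$ of its mean.*

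*Proof.* Consider a call for an arm with mean $\mu$, and suppose all earlier estimates were accurate. Then $|z-\mu|\le2\epsilon$. Rounding adds at most $\epsilon/8$ to the error.

Whether a sample is protected is determined before it is drawn, and no protected sample is lost. These samples are therefore i.i.d. The mean of $n_0$ of them errs by more than $7\epsilon/8$ with probability at most $2e^{-\ell}$.

Now condition on the start of an attempt. Generate its samples from an i.i.d. $n\times s$ array with one row per block, revealing entries as they are used. Let $\bar X_b$ be the mean of the whole row $b$, even if that block is cut. Put $u_b=(\bar X_b-z)/h$. There are four sources of error.

*Clipping.* Except with probability $2e^{-2\ell}$ per row, $|\bar X_b-\mu|\le H\epsilon$. Since $H\ge1$, this gives $|u_b|\le1$, so no clipping occurs.

*Sampling.* We have $ns\ge720\ell/\epsilon^2$. Except with probability $2e^{-\ell}$, the array mean $z+\frac hn\sum_bu_b$ is within $\epsilon/4$ of $\mu$.

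*Reporting.* Consider the $2n$ opportunities to signal, counting skipped ones as zero. Let $\bar Y$ be the sum of the conditional means of the increments of $Y$. Each departure precedes the coin of any signal it cancels. So $Y-\bar Y$ is a martingale sum, with increments bounded by 1 and total conditional variance at most $2np=2N$. By Lemma 13(b),

$$\Pr\Big[|Y-\bar Y|>\frac N{12H}\Big]\le2\exp\Big(-\frac{N}{720H^2}\Big)\le2e^{-\ell}.$$

Outside this event, $h|Y-\bar Y|/N\le\epsilon/4$.

*Departures.* An uncut block contributes $pu_b$ to $\bar Y$. A cut block contributes $0$ or $p\max\{u_b,0\}$, which differs from $pu_b$ by at most $p$. If the attempt returns, at most $g$ blocks were cut. Hence

$$\Big|\frac{h\bar Y}N-\frac hn\sum_bu_b\Big|\le\frac{hg}n\le\frac\epsilon4.$$

The total error is at most $7\epsilon/8$. At most $T$ calls, $T$ attempts and $T$ blocks begin before the horizon, and $e^{-\ell}\le T^{-4}$. A union bound finishes the proof. ∎

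Let $\tau_\epsilon$ be the number of steps spent in blocks or in protected sampling during the round with accuracy $\epsilon$.

**Lemma 11.** *Each call makes $O(\ell)$ attempts, and $\epsilon\tau_\epsilon\le CK^2\ell^3\Phi(\epsilon)$. In every attempt, $p\le61\epsilon s$.*

*Proof.* An attempt with $g\ge2$ starts only after more than $g/2$ departures have occurred without ending the call. Thus $g\le2M$ and $(g/2)\lfloor w/2\rfloor<n_0$. For all attempts it follows that

$$g\le\max\{1,\ 12\ell M_\epsilon\}\le\epsilon^{-2}.$$

This bounds the number of attempts. It also gives $H\epsilon\le1$ and $H^2\le C\ell\,\Phi(\epsilon)$. Using $g=\epsilon H^3$,

$$\epsilon\,n(s+2)\le C\epsilon\,(\ell H^2+gH)\frac{\ell}{H^2\epsilon^2}=C\Big(\frac{\ell^2}\epsilon+\ell H^2\Big)\le C\ell^2\Phi(\epsilon).$$

A frame has $K+1$ steps and a round has at most $K$ calls. Protected sampling adds at most $n_0$ steps per call. This proves the bound on $\tau_\epsilon$. Finally,

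$$\frac ps\le\frac{721\ell H^2}{12gH}\cdot\frac{H^2\epsilon^2}{\ell}\le61\epsilon.\qquad∎$$

**Reactive schedules.** The failure events in Lemmas 9 and 10 contribute at most $2m$ to the regret. We bound the cost incurred before any failure.

If all estimates in $U$ are accurate to $\epsilon$, so are their order statistics. By induction, the $j$-th and $(j+1)$-th largest true means in $U$ are $\mu_{(m)}$ and $\mu_{(m+1)}$. So every accepted arm is among the best $m$, and no rejected arm is. Every arm left undecided satisfies

$$\mu_{(m)}-4\epsilon\le\mu_k\le\mu_{(m+1)}+4\epsilon.$$

Apply this to the preceding round, whose accuracy is $2\epsilon$. A round with accuracy $\epsilon$ occurs only if $\epsilon\ge\Delta/8$, and a step on its home arms costs at most $16m\epsilon$. After the final choice, steps on home arms cost nothing.

A signal adds at most 2 to the cost of a step. A block can produce one only after completing its $s$ sampling frames, and then does so with probability at most $p\le61\epsilon s$. Signals therefore add $O(\epsilon)$ per step in expectation.

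There are $O(K\ell^2)$ completed broadcasts, each costing $O(K^3\ell)$. Initialization costs $O(K^4\ell)$. So does each departure, counting its recovery apart from protected sampling and any broadcast it interrupts. Hence

$$R(T)\le CK^4(M\ell+\ell^3)+CK\,\mathbb E\sum_{\epsilon\ge\Delta/8}\epsilon\,\tau_\epsilon,$$

where the sum runs over the rounds.

The function $\Phi$ is decreasing, and $2^{2/3}\Phi(\epsilon)\le\Phi(\epsilon/2)\le4\Phi(\epsilon)$. By Lemma 11, the rounds with $\epsilon\ge\epsilon'$ contribute at most $CK^2\ell^3\Phi(\epsilon')$ to the sum. The other rounds contribute at most $\epsilon'T$, and there are none when $\epsilon'=\Delta/8$. This proves the first claim.

**Fixed schedules.** Replace Algorithm 1 as follows, and omit protected sampling. A block consists of $\lceil1/\epsilon\rceil$ sampling frames and a fixed-length broadcast of their sum. A block interrupted by a departure is discarded. The call returns the rounded mean after $\lceil\ell/\epsilon\rceil$ completed blocks.

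Whether a block will be discarded is now determined when it starts. The retained samples are therefore i.i.d., and Hoeffding's inequality gives the conclusion of Lemma 10.

Each block costs $O(K^3\ell)$, and at most $M$ are discarded. The completed blocks of a round cost $O(K^4\ell^2/\epsilon)$ in total, and $O(K^3\ell\epsilon)$ per step on average. Summing over rounds as above proves the second claim. ∎

## Appendix D. Technical Lemmas

**Lemma 12.** *Let $P,Q$ be distributions with the same finite support, and suppose $|Q(o)/P(o)-1|\le\gamma\le1/2$ on it. Then for every outcome $o^*$,*

$$\mathrm{KL}(P\|Q)\le\gamma^2\min\{1,\ 2(1-P(o^*))\}.$$

*Proof.* Let $\lambda=Q/P$. For $\lambda\ge1/2$ we have $\lambda-1-\ln\lambda\le(\lambda-1)^2$. Thus

$$\mathrm{KL}(P\|Q)\le\mathbb E_P(\lambda-1)^2\le\gamma\,\mathbb E_P|\lambda-1|\le\gamma^2.$$

Since $\mathbb E_P(\lambda-1)=0$, the contribution of $o^*$ to $\mathbb E_P|\lambda-1|$ is at most that of all other outcomes together. Hence $\mathbb E_P|\lambda-1|\le2\gamma(1-P(o^*))$. ∎

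**Lemma 13 (standard).** *Let $(Z_t)_{t\le n}$ be a martingale with $Z_0=0$, and let $x>0$.*

*(a) (Azuma–Hoeffding.) If each increment lies in a predictable interval of length $b$, then*

$$\Pr\big[\max_t|Z_t|\ge x\big]\le2\exp\Big(-\frac{2x^2}{nb^2}\Big).$$

*(b) (Freedman, 1975.) If the increments are at most 1 in absolute value and their conditional variances sum to at most $v$, then*

$$\Pr\big[|Z_n|\ge x\big]\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big).$$
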